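# Computational Limits of Multiscale Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive partitioning estimator of Kolaczyk and Nowak maximizes a penalized exponential family likelihood over all piecewise polynomials of order $D$, using on the order of $n^2$ model fits. We study how far this cost can be reduced, in the worst case, when the maximum is required to inverse-polynomial accuracy. We consider families with an efficiently computable cumulant function and a natural parameter confined to a compact interval. Our main construction writes $m$ polynomially bounded integer points, in any fixed dimension, into one two-valued series of length $O(m^{1+\varepsilon})$. For every sufficiently large fixed $D$, and a suitable penalty within $O(1)$ of the recommended one, the optimal partition identifies a furthest pair of the points. We also show that each fixed order can be handled in time $O(n^{2-c/D})$. An exponent below two that serves for all orders exists if and only if one exists for the furthest pair problem in all fixed dimensions. This equivalence uses no complexity hypothesis. Under the Orthogonal Vectors Hypothesis there is no such exponent.

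Key words: Changepoints, dynamic programming, fine-grained complexity, furthest pair, piecewise polynomial, recursive partitioning.

## 1 Introduction

Fitting a piecewise polynomial with unknown breakpoints is a standard way to estimate an inhomogeneous curve. Kolaczyk and Nowak (2003) developed this approach for counts, proportions and other data following a generalized linear model (GLM). Their estimator $\hat\theta_{RP}$ maximizes a penalized likelihood over all partitions of $n$ observations into intervals. They compute it with $O(n^2)$ calls to a GLM routine and $O(n^3)$ comparisons. The recursion of Jackson *et al.* (2005) needs only $O(n^2)$ comparisons, but it still fits every interval.

In this paper we ask how much of the remaining cost is necessary. One might expect a nearly linear algorithm, since the input is a single scalar series and neighboring intervals have almost the same sufficient statistics. We show, however, that a two-valued series can encode a configuration of points in any fixed dimension, so that fitting polynomials of large fixed order finds its diameter. For that geometric problem the best known exponents tend to two as the dimension grows. We also prove a converse reduction and give a subquadratic algorithm for each fixed order, both for a natural parameter confined to a compact interval.

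Earlier work has taken two main directions. Pruning methods (Killick *et al.* 2012; Maidstone *et al.* 2017) are exact and often fast, but are quadratic in the worst case. For squared error, Acharya *et al.* (2016) obtain nearly linear time with a weaker risk bound, and Lokshtanov *et al.* (2021) approximate the optimal cost within a factor $1+\epsilon$ in time $O((n/\epsilon)\log(1/\epsilon))$. As for lower bounds, Künnemann *et al.* (2017) relate one-dimensional dynamic programs with arbitrary low-rank costs to inner product problems. In their setting the costs can be chosen freely, whereas ours must all be likelihoods of one equally spaced series. The hardness of the furthest pair problem is due to Williams (2018), Chen (2020) and Saha *et al.* (2026). We know of no published superlinear lower bound, even a conditional one, for polynomial segmentation of a scalar series at a single penalty. Nor do we know of a published subquadratic algorithm of our accuracy for GLMs of order $D\ge2$.

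Section 2 defines the computational problems, and Section 3 states the results. Section 4 specializes them to the usual models, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Multiscale Generalized Linear Models.

### 2.1 *Penalized Likelihood over All Partitions.*

Consider a natural exponential family with log-likelihood $y\theta-b(\theta)$, where $b$ is smooth and $b''>0$ on an open interval $\Theta$. A known dispersion can be absorbed into the penalty. Let $\Theta_0\subseteq\Theta$ be a nondegenerate closed interval with rational or infinite endpoints. We assume throughout:

**(A)** On each compact subset of $\Theta$, $b$ can be evaluated to $k$ bits in time polynomial in $k$.

Let $\Pi$ be the space of polynomials of degree less than $D$. For $J=(i,j]=\{i+1,\dots,j\}$, put $\bar J=[i+\frac12,j+\frac12]$ and

$$\ell(J)=\sup\Big\{\sum_{t\in J}\big[y_tp(t)-b(p(t))\big]:\ p\in\Pi,\ p(\bar J)\subseteq\Theta_0\Big\}.$$

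The partition underlying $\hat\theta_{RP}$ maximizes

$$\sum_{J\in\mathcal P}\ell(J)-2\lambda\,\#(\mathcal P)\tag{1}$$

over all partitions $\mathcal P$ of $(0,n]$ into intervals. Kolaczyk and Nowak take $\lambda=(1+D/2)\log n$. The choice $\Theta_0=\mathbb R$ gives ordinary GLM fits, and a compact $\Theta_0$ gives bounded fits, as in their risk analysis.

Our hard series take only two rational values $y_-<y_+$, which must satisfy:

**(B)** $(y_-+y_+)/2=b'(\theta_0)$ for some $\theta_0$ interior to $\Theta_0$. On $\Theta_0$, the function $y_+\theta-b(\theta)$ attains its supremum and $y_-\theta-b(\theta)$ is bounded above.

For compact $\Theta_0$ the second sentence is automatic, so suitable values always exist.

### 2.2 *Running Time Exponents.*

Time refers to deterministic algorithms on a random access machine with words of logarithmic length.

In the problem $\mathrm{SEG}(D,C)$, the inputs $y_1,\dots,y_n$ and $\lambda$ are fractions with a common denominator, and all integers involved are at most $n^C$ in magnitude. The output is a partition for which (1) is within $n^{-C}$ of its maximum. A tolerance is natural here because likelihood values are generally transcendental.

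In the furthest pair problem $\mathrm{FP}(d,K)$, the input is $a_0,\dots,a_m\in\mathbb Z^d$ with Euclidean norms $|a_i|\le m^K$. The output is a pair maximizing $|a_i-a_j|$.

The *exponent* of a problem is the infimum of the $\alpha\ge1$ for which inputs of size $n$ can be handled in time $O(n^\alpha)$. Define

$$e(D)=\sup_C\ \text{exponent of }\mathrm{SEG}(D,C),\qquad \varphi=\sup_{d,K}\ \text{exponent of }\mathrm{FP}(d,K).$$

Clearly $1\le\varphi\le2$. Each fixed dimension admits a subquadratic algorithm (Yao 1982), but we know of no bound on $\varphi$ better than $2$.

## 3 Algorithmic Properties of the Estimator.

### 3.1 *The Lower Bound.*

**Theorem 1** *Assume (A) and (B), and fix positive integers $d,K$ and a rational $0<\varepsilon<1$. There is $D_0=O(d/\varepsilon+K/\varepsilon^2)$ such that, for each fixed $D\ge D_0$, the following holds with some constant $C$.*

*From an instance of $\mathrm{FP}(d,K)$ with $m$ sufficiently large, one can compute in time $O(m^{1+\varepsilon})$ an instance of $\mathrm{SEG}(D,C)$ with*

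$$n=O(m^{1+\varepsilon}),\qquad y\in\{y_-,y_+\}^n,\qquad \lambda=(1+D/2)\log n+O(1).$$

*With $q=\lceil m^{\varepsilon/5}\rceil$, every partition within $n^{-C}$ of the maximum of (1) has $2q(i+j)+1$ intervals, for some furthest pair $(a_i,a_j)$.*

Once $i+j$ is known, only $O(m)$ pairs remain to be checked. Hence even the *number* of intervals of $\hat\theta_{RP}$ suffices to solve the geometric problem.

The series has a long central stretch with a row of short bursts on each side. A good partition isolates the bursts in the outermost $i$ blocks on the left and $j$ blocks on the right, and fits one polynomial to everything between. We arrange that the outer intervals contribute exactly the same penalized likelihood for all $(i,j)$, while the central one contributes approximately a fixed multiple of $|a_i-a_j|^2$.

### 3.2 *Upper Bounds and an Equivalence.*

**Theorem 2** *Assume (A). Suppose that $\Theta_0$ is compact, or that the family is Gaussian and $\Theta_0=\mathbb R$. Then for every $D$,*

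*i. $e(D)< 2-c/D$, where $c>0$ is an absolute constant;*

*ii. $e(D)\le 1+\varphi/2$.*

These bounds include the time spent on fitting. Together with Theorem 1 they give the following.

**Corollary 1** *Under the assumptions of Theorem 2,*

$$\varphi\le\liminf_{D\to\infty}e(D)\le\sup_De(D)\le1+\varphi/2 .$$

*In particular, $\sup_De(D)<2$ if and only if $\varphi<2$.*

Thus the existence of a saving that is uniform in $D$ does not depend on the family. Such a saving for two-valued data satisfying (B) in one family would give a saving for general data in all families covered by Theorem 2.

The Orthogonal Vectors Hypothesis (OVH) concerns two sets of $m$ Boolean vectors of length $c\log m$. It asserts that for each $\epsilon>0$ there is a $c$ for which an orthogonal pair cannot be detected in time $O(m^{2-\epsilon})$.

**Corollary 2** *Assume (A), (B) and OVH. For every $\epsilon>0$ and all sufficiently large $D$, there is a $C$ such that $\mathrm{SEG}(D,C)$ has no $O(n^{2-\epsilon})$ algorithm, even for two-valued data and $\lambda=(1+D/2)\log n+O(1)$.*

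OVH has usually been supported by deriving it from the Strong Exponential Time Hypothesis. The recently announced refutation of the Exponential Time Hypothesis removes that support (OpenAI 2026; see MIT Hardness Group *et al.* 2026). We know of no refutation of OVH itself, and only Corollary 2 depends on it.

## 4 Applications.

### 4.1 *Poisson Counts.*

Kolaczyk and Nowak fit piecewise log-polynomial intensities to photon counts. Here $b(\theta)=e^\theta$, and (B) holds for the values $0$ and $1$ whenever $-\log2$ is interior to $\Theta_0$. This includes $\Theta_0=\mathbb R$. Theorem 1 therefore applies to ordinary Poisson regression with at most one photon in each bin.

### 4.2 *Binomial and Gaussian Data.*

Their second application fits piecewise polynomial logits to packet losses. With at least two trials per observation, (B) holds for the values $0$ and $1$ and $\Theta_0=\mathbb R$. For Bernoulli data it holds whenever $\Theta_0$ is compact and has $0$ in its interior. Unconstrained Bernoulli fits are not covered. Finally, (B) holds for Gaussian data, so Theorem 1 also applies to least-squares polynomial segmentation of a binary string.

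## 5 Discussion.

For bounded fits and inverse-polynomial accuracy, the quadratic cost of $\hat\theta_{RP}$ can be reduced by a power of $n$ at every fixed order. Whether that power can be kept away from zero as the order grows is equivalent to the same question for the furthest pair problem.

The lower bound has three limitations. It requires a large order, so it says nothing about the orders $D=2,3$ used in the original data analyses. Its penalty is part of the instance and is tuned to $O(\log n)$ bits. It also concerns worst-case data on which competing partitions differ in likelihood by an inverse power of $n$. It is therefore an obstacle to computing the estimator, and leaves room for cheaper procedures with the same risk rates.

## 6 Appendix: Proofs.

Notation is local to each proof, and $\tilde O$ hides powers of $\log n$.

**Proof of Theorem 1:** Constants may depend on the family and on $D,d,K,\varepsilon$, but not on the points. Limits are taken as $m\to\infty$. Put

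$$\delta=\varepsilon/5,\qquad R=\lceil (K+1)/\delta\rceil,\qquad r=d+2R,\qquad D_0=r+2+(2K+4+3r)/\delta,$$

and let $k_0=D-r$.

*Step 1: Gains.* Let $\mu=(y_-+y_+)/2$ and $\Delta=(y_+-y_-)/2$, and write $x_t=(y_t-\mu)/\Delta=\pm1$. On $U=\Delta(\Theta_0-\theta_0)$ define

$$\psi(u)=b(\theta_0+u/\Delta)-b(\theta_0)-\mu u/\Delta .$$

This function is nonnegative and strictly convex, and $\psi(u)=vu^2/2+O(|u|^3)$ near zero, with $v>0$. By (B), $u-\psi(u)$ has a unique maximizer $u_1>0$ on $U$, with maximum $I>0$. Also $\pm u-\psi(u)\le I_*$ on $U$ for some finite $I_*$.

Put $M_J(p)=\sum_{t\in J}x_tp(t)$, and define the *gain*

$$G(J)=\sup\Big\{M_J(p)-\sum_{t\in J}\psi(p(t)):\ p\in\Pi,\ p(\bar J)\subseteq U\Big\}\ge0 .\tag{2}$$

With $\beta=2\lambda$, criterion (1) equals $\sum_{J\in\mathcal P}\{G(J)-\beta\}$ plus a term that does not depend on $\mathcal P$.

Write $\|p\|_J^2=\sum_{t\in J}p(t)^2$, and let $\|M\|_J$ be the dual norm of a linear functional $M$ on $\Pi$. Let $J^*$ be the interval concentric with $\bar J$ and three times as long. For large $|J|$, rescaling and equivalence of norms on $\Pi$ give

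$$\max_{J^*}|p|+|J|\max_{J^*}|p'|=O\Big(|J|^{-1}\sum_{t\in J}|p(t)|\Big)=O\big(|J|^{-1/2}\|p\|_J\big).\tag{3}$$

Comparing the sum with an integral and expanding in Legendre polynomials gives, for $J=(i,j]$,

$$\sup_{p\neq0}\ p(j)^2/\|p\|_J^2=D^2|J|^{-1}\{1+O(1/|J|)\}.\tag{4}$$

If $|J|$ is large and $z=\|M_J\|_J|J|^{-1/2}$ is small, then

$$G(J)=\frac{\|M_J\|_J^2}{2v}\{1+O(z)\}.\tag{5}$$

To see this, suppose $M_J\ne0$ and consider the ball $\|p\|_J\le4\|M_J\|_J/v$. There $\max_{\bar J}|p|=O(z)$ by (3), so $p$ is admissible and $\sum\psi(p(t))=\frac v2\|p\|_J^2\{1+O(z)\}$. The objective in (2) is zero at the origin and negative on the boundary of the ball. By concavity it is negative outside, and maximizing inside gives (5).

*Step 2: The series.* We use the finite difference identity

$$\sum_{A\subseteq\{0,\dots,k-1\}}(-1)^{|A|}\,p\Big(t+\sum_{l\in A}c_l\Big)=(-1)^kc_0\cdots c_{k-1}\,p^{(k)}(\xi),\tag{6}$$

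where $\xi$ lies in the convex hull of the evaluation points.

Let $\tau_s$ be the Thue–Morse sign, equal to $-1$ raised to the number of ones in the binary expansion of $s$. Put $T=2^D$. The *background* is the periodic repetition of $(\tau_0,\dots,\tau_{T-1})$. By (6), each full period annihilates $\Pi$; this is Prouhet's classical observation (see Allouche and Shallit 1999). A shift by an odd multiple of $T/2$ reverses the sign of the background.

Put $L=3Tq^3$ and $N=Tmq^5$. A *block* consists of $q$ *cells*, the first of length $4L/3$ and the others of length $L$. The series consists of $m$ blocks, then a *center* of length $N$, then the mirror image of another $m$ blocks. On each side, blocks are numbered from the outside inward. We shift indices so that the center is $Z=(0,N]$. Each side has length $O(N/q)$, and $n=O(m^{1+\varepsilon})$.

Fix a constant multiple $h'$ of $T$ with $h'u_1\ge4TI_*$. Choose a multiple $h$ of $T$ with $hI=2(2+D)\log n+O(1)$. Fill each cell with background, and modify it as follows:

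1. Set its last $h$ entries to $+1$. These form its *burst*.
2. Set its first $h'$ entries, and the $h'$ entries preceding the burst, to $-1$.

Fill the center with background and set its first and last $h'$ entries to $-1$. Every burst now has a *flank* of $h'$ entries equal to $-1$ on each side.

Next we cancel the moments of these changes. Put $H=h+2h'+2$. In a cell, take the positions whose signs were flipped, together with the two positions just after the initial flank. Number them by distinct $\nu\in\{0,\dots,H-1\}$, using the same rule in every cell. Number the flipped positions of the center likewise. For the position $t$ with number $\nu$, put

$$c_l=\pm\{T/2+2^l(TH+\nu)Tq^2\},\qquad 0\le l<D,$$

with the sign pointing away from the nearer end of the cell or center. The *echoes* of $t$ are the positions $t+\sum_{l\in A}c_l$ for $A\ne\emptyset$. The background at such a position is $(-1)^{|A|}$ times the background at $t$. So by (6), flipping $t$ together with its echoes leaves the moments unchanged.

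An echo has displacement $k(TH+\nu)Tq^2+O(1)$, with $1\le k<T$. The integers $k(TH+\nu)$ are distinct for distinct $(k,\nu)$, because $k\nu<TH$. All displacements are $O(hq^2)=o(L)$. Hence echoes stay inside their own cell or center, at distance at least $q^2$ from one another and from all flanks and bursts.

Flip the echoes of all positions flipped so far. Every cell, and the center, now annihilates $\Pi$. We call such a cell *plain*.

Let $t,t+1$ be the two additional numbered positions of a cell, where the background is $+1,-1$. A cell of *type* $+$ is obtained from a plain one by flipping these two positions. A cell of *type* $-$ is obtained by flipping their echoes instead. The functionals of these cells are the *dipoles*

$$p\mapsto\pm2\{p(t+1)-p(t)\}.\tag{7}$$

*Step 3: Prescribing the moments of a block.* Put $\chi_k(t)=(t/N)^k$ and

$$\omega_k=2\,k!\,2^{(k-1)(k-2)/2}L^{k-1}N^{-k},\qquad\omega=\omega_{k_0}.$$

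Suppose we are given targets $\xi_k$, for $k_0\le k<D$, with $|\xi_k|\le m^{2K+3}\omega$. We claim that the types in a block, on either side, can be chosen so that its functional $M$ satisfies

$$M(\chi_k)=0\quad(k<k_0),\qquad|M(\chi_k)-\xi_k|\le\omega\quad(k_0\le k<D).\tag{8}$$

Moreover, the first cell is plain, and the number of cells of each type does not depend on the block or the targets.

A *gadget* of order $k$ and level $s$ consists of $2^{k-1}$ cells of length $L$, spaced $2^s$ cells apart. Their types are $\sigma\tau_0,\sigma\tau_1,\dots$, where $\sigma=\pm1$ is free. Half of them have each type, whatever $\sigma$ is. By (6) and (7), the gadget annihilates $\chi_l$ for $l<k$, and its value on $\chi_k$ is $\pm\omega_k2^{s(k-1)}$. Call this magnitude its *size*. Since $|t|\le2N$, its values on $\chi_l$ for $k<l<D$ are at most a constant times its size.

For $k_0\le k<D$, put $X_k=m^{2K+4+k-k_0}\omega$, and let $s_k$ be the least level whose size is at least $X_k$. Place side by side $T$ gadgets of each order $k$ and each level $0\le s\le s_k$, leaving all other cells plain. Since $\omega_k/\omega_{k+1}$ is of order $mq^2=o(m^2)$, we have $\omega_k\le\omega$ and $X_k/\omega_k\le m^{2K+4+3r}$. The gadgets therefore span

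$$O\big(m^{(2K+4+3r)/(k_0-1)}\big)=o(q)$$

cells, and they fit in the block. Those of order $k$ have total size $O(X_k)$.

Choose the signs in increasing order of $k$ and, for each $k$, in decreasing order of size. When order $k$ is reached, the discrepancy from $\xi_k$ is $O(X_k/m)$, hence at most $X_k$. Give each gadget the sign that opposes the current discrepancy. No gadget is larger than $\omega_k$ plus the total size of those of the same order that follow it. By induction, the discrepancy never exceeds $\omega_k$ plus the total size of the unused gadgets of order $k$, so it ends at most $\omega_k$. Gadgets of higher order do not change it. This proves (8).

We now specify the targets. Consider the polynomials in $\Pi$ that are orthogonal on $Z$ to $\chi_0,\dots,\chi_{k_0-1}$ and have zeros of order $R$ at both $0$ and $N$. They form a space of dimension at least $D-k_0-2R=d$. Choose a linear map $a\mapsto P_a$ from $\mathbb R^d$ into this space with $\|P_a\|_Z^2=N|a|^2$, and put

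$$\Phi_a(p)=\frac\eta N\sum_{t\in Z}P_a(t)p(t),\qquad\eta=m^{K+2}\omega .$$

Give left block $i$ the targets $\Phi_{a_{i-1}-a_i}(\chi_k)$, and give right block $i$ their negatives. By Cauchy–Schwarz these are at most $2m^K\eta$ in magnitude, so (8) applies.

Finally, call a cell with its burst removed a *gap*. Gains are invariant under translation and reflection, and all blocks contain the same numbers of cells of each kind. The average gain $\bar g$ of the $q$ gaps is therefore *exactly* the same in every block. Set

$$\beta=(hI+\bar g)/2.\tag{9}$$

*Step 4: Good partitions only isolate bursts.* Call $J$ *long* if $|J|\ge q^2/4$, and *short* otherwise.

A long interval meets at most two cells (counting the center as one) only partially. Each contributes $O(h\max_{\bar J}|p|)$ to $M_J(p)$, since it differs from background in $O(h)$ places. The complete cells contribute at most $|J|/L$ dipoles. By (3) and (5),

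$$G(J)=O(h^2/|J|)=o(1)\qquad\text{for long }J.\tag{10}$$

In particular, $2\beta=hI+o(1)$, which tends to infinity.

An unmodified background period contributes at most zero to the objective in (2). A short interval has only $O(1)$ points that lie neither in such a period nor in a burst. So, for some constant $C_0$,

$$G(J)\le I\cdot\#\{\text{burst points in }J\}+C_0\qquad\text{for short }J.\tag{11}$$

A burst $B$ has $G(B)=hI$. We claim that every other short interval $J$ meeting $B$ satisfies

$$G(J)\le hI-c_0,\qquad c_0=\min\{1,I,u_1/4\}.\tag{12}$$

It suffices to consider polynomials $p$ whose objective on $J$ is at least $hI-1$. The argument for (11) then gives $|J\cap B|\ge h-O(1)$ and

$$\sum_{t\in J\cap B}\{I-p(t)+\psi(p(t))\}=O(1).$$

By convexity, for each $\rho>0$ there is $c_\rho>0$ such that $I-u+\psi(u)\ge c_\rho(|u-u_1|-\rho)$ on $U$. So the average of $|p-u_1|$ on $J\cap B$ is $o(1)$. By (3), $p=u_1+o(1)$ on both flanks, and each flank point in $J$ contributes at most $-3u_1/4$.

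Beyond either flank, at most $2T$ points of $J$ lie outside complete unmodified periods. That part of $J$ thus contributes at most $2TI_*\le h'u_1/2$. It follows that extending past $B$ on either side loses at least $u_1/4$, while omitting a point of $B$ loses $I$. This proves (12).

Now let $\mathcal P$ be within $c_0/2$ of the optimum. Call an interval *rich* if it is short and meets a burst, and *poor* otherwise. Poor intervals have bounded gain, so no two of them are adjacent in $\mathcal P$: merging them would improve the criterion by at least $\beta-O(1)$.

Adjacent rich intervals meet the same burst, and any interval lying between two that meet the same burst is itself rich. Bursts are at distance at least $L-h$ from each other and from the ends of the series. Hence each maximal run of $k$ rich intervals meets just one burst and lies between two long intervals.

Merging these $k+2$ intervals saves $(k+1)\beta$. By (10) and (11) it loses at most $2\beta+kC_0+o(1)$, so $k=1$. By (12), the merger still improves the criterion by at least $c_0-o(1)$ unless the rich interval is the burst itself. Thus $\mathcal P$ isolates some set of bursts and has no other breakpoints.

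*Step 5: Which bursts are isolated.* Let $t_1<\dots<t_{mq}$ be the right endpoints of the left cells, and let $t_0$ be the left endpoint of the series. For $c'<c$ and $J=(t_{c'},t_c-h]$, the functional $M_J(p)$ is a sum of at most $c-c'$ dipoles, minus the sum of $p$ over burst $c$. By (3),

$$M_J(p)=-h\,p(t_c-h)+O(h^2/L)\,|J|^{-1/2}\|p\|_J .$$

With $\kappa=h^2D^2/(2vL)$, equations (4) and (5) give

$$G\big((t_{c'},t_c-h]\big)=\kappa\,\frac{L}{t_c-t_{c'}}\,\{1+O(h/L)\}.\tag{13}$$

Let $F(c)$ be the total gain of the first $c$ gaps, minus $c\bar g$. Then $F(c)=0$ whenever $q$ divides $c$. By (13), the first gap of a block has gain $3\kappa/4$ and the others have gain $\kappa$, up to relative errors $O(h/L)$. If $c$ is the $s$th cell of its block, with $1\le s<q$, it follows that

$$F(c)=-\kappa\Big\{\frac{q-s}{4q}+O(h/q^2)\Big\}\in\Big[-\frac\kappa3,-\frac\kappa{5q}\Big].$$

Suppose burst $c$ is isolated, and the preceding isolated burst is $c'$, with $c'=0$ if there is none. By (9), burst $c$ and the interval before it together contribute $G((t_{c'},t_c-h])-\bar g$. If $c=c'+1$, this equals $F(c)-F(c')$. Otherwise, by (13), it is at most

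$$-\kappa/2+o(\kappa)\le F(c)-F(c')-\kappa/7 .$$

Summing, we find that the left side contributes zero if its isolated bursts are precisely those of the first $i$ blocks, for some $0\le i\le m$. In every other case it contributes at most $-\kappa/(5q)$. The same holds on the right.

The one remaining interval contains $Z$, so by (10) its gain is $O(h^2/N)=o(\kappa/q)$. Let $\mathcal P_{ij}$ be the partition that isolates the bursts of the first $i$ left blocks and the first $j$ right blocks. We have shown that every partition within $\kappa/(10q)$ of the optimum is some $\mathcal P_{ij}$. This partition has $2q(i+j)+1$ intervals. Its criterion is exactly $G(J_{ij})-\beta$, where $J_{ij}$ is its central interval.

*Step 6: The central interval measures distance.* Put $J=J_{ij}$ and $a=a_i-a_j$. The targets of the blocks in $J$ telescope. So (8) gives $M_J=\Phi_a+E$, where $E(\chi_k)=O(m\omega)$ for all $k<D$. The coefficients of $p$ in the basis $(\chi_k)$ are $O(N^{-1/2}\|p\|_Z)$, and hence

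$$\|E\|_J\le\|E\|_Z=O(m^{-K-1}\eta N^{-1/2}).$$

Since $Z\subseteq J$, testing $\Phi_a$ against $P_a$ gives, for $a\ne0$,

$$\frac{\eta^2|a|^4}{\|P_a\|_J^2}\le\|\Phi_a\|_J^2\le\|\Phi_a\|_Z^2=\frac{\eta^2|a|^2}N .$$

The points of $J\setminus Z$ are within $O(N/q)$ of the zeros $0$ and $N$ of $P_a$, so $|P_a|=O(|a|q^{-R})$ there. Thus $\|P_a\|_J^2=N|a|^2\{1+O(m^{-2K-2})\}$. As $|a|\le2m^K$, we obtain

$$N\eta^{-2}\|M_J\|_J^2=|a|^2+O(1/m).$$

In (5) we now have $z=O(m^K\eta)$. On the scale of the last display this adds an error $O(m^{4K+2}\omega)$. That error is $O(1/m)$, because $\omega=O(m^{-k_0})$ and $k_0\ge4K+3$. Therefore

$$G(J_{ij})=\gamma\,\{|a_i-a_j|^2+O(1/m)\},\qquad\gamma=\frac{\eta^2}{2vN}.$$

Squared distances are integers, and $\gamma=o(\kappa/q)$. So every partition within $\gamma/2$ of the optimum is $\mathcal P_{ij}$ for a furthest pair. If $\beta$ is replaced by a rational within $\gamma/(8n)$ of it, the same conclusion holds with tolerance $\gamma/4$. This tolerance is at least $n^{-C}$ for a constant $C$.

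It remains to count operations. The targets come from linear algebra in fixed dimension. They may be rounded to within $\omega$, which is absorbed in $E$, so all signs are chosen in time $\tilde O(m)$. Computing $\beta$ requires $\theta_0$, $I$ and the gains of four kinds of gap, to $O(\log n)$ bits. These are concave maximizations in at most $D$ variables, and by Step 1 they may be confined to fixed compact sets after rescaling. By (A), the ellipsoid method (Grötschel *et al.* 1988) solves them in time $\tilde O(L)$. Writing the series takes time $O(n)$. Finally, $\lambda=hI/4+o(1)=(1+D/2)\log n+O(1)$. ∎

The remaining proofs use the following lemma, whose last step is a standard lifting (cf. Williams 2018).

**Lemma 1** *Fix a relation between vectors $u$ and $w$, given by a Boolean combination of sign conditions on integer polynomials. Given $m$ vectors of each kind, with rational coordinates of $O(\log m)$ bits, one can find a related pair or report that none exists in time $O(m^{\varphi+\delta})$, for any $\delta>0$.*

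**Proof of Lemma 1:** Treating numerators and denominators as variables, we may assume that the coordinates are integers. Then $P=0$ is equivalent to $1-P^2>0$. It therefore suffices to treat a conjunction $P_1>0,\dots,P_k>0$.

The positive values of each $P_l$ lie in $[1,m^{O(1)}]$. Choose $O(\log m)$ positive integers such that every such value $P$ satisfies $|P/\zeta-1|\le1/(2k)$ for one of them, $\zeta$. The conjunction holds if and only if

$$1-\sum_l(P_l/\zeta_l-1)^2>0$$

for one of the $O(\log^km)$ choices of $(\zeta_1,\dots,\zeta_k)$. After clearing denominators and expanding in monomials, the left side is an inner product $\langle U(u),W(w)\rangle$. Here $U$ and $W$ are integer vectors of fixed dimension and norm at most an integer $\rho=m^{O(1)}$.

To maximize this inner product, form the points

$$\big(U,\sqrt{\rho^2-|U|^2},\,0,\,2\rho\big),\qquad\big(-W,\,0,\sqrt{\rho^2-|W|^2},\,-2\rho\big).$$

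Points of the same kind have squared distance at most $4\rho^2$. Points of different kinds have squared distance $18\rho^2+2\langle U,W\rangle$. Scale by a large constant multiple of $\rho$ and round to integers. A furthest pair then maximizes the inner product. ∎

**Proof of Theorem 2:** Fix $C$ and a small $\delta>0$, and put $g=\lceil n^\delta\rceil$. We use the recursion

$$F(0)=0,\qquad F(j)=\max_{i<j}\{F(i)+\ell((i,j])\}-2\lambda .$$

It suffices to find each maximum, with an index attaining it, up to an error $O(n^{-C-2})$. Backtracking then gives a partition with total error $O(n^{-C-1})$. All stored values are rounded to $O(\log n)$ bits.

First suppose that $\Theta_0$ is compact. Then $\mathcal K=\{\pi\in\Pi:\pi([0,1])\subseteq\Theta_0\}$ is a compact, convex, semialgebraic body in $\mathbb R^D$. With $k=j-i$,

$$\ell((i,j])=\max_{\pi\in\mathcal K}\Big\{\sum_{t=i+1}^jy_t\,\pi\Big(\frac{t-i-1/2}k\Big)-kS_k(\pi)\Big\},\qquad S_k(\pi)=\frac1k\sum_{s=1}^kb\Big(\pi\Big(\frac{s-1/2}k\Big)\Big).\tag{14}$$

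The first sum is a fixed rational function of $\pi$, $z_i$ and $z_j$, where

$$z_j=\Big(j,\ \sum_{t\le j}y_t,\ \dots,\ \sum_{t\le j}y_tt^{D-1}\Big)\in\mathbb R^{D+1}.$$

We fit all intervals with $k<2g$ directly, by the ellipsoid method, in total time $\tilde O(ng^2)$.

For longer intervals we approximate $S_k$. Choose a constant $A$ with $g^{-A}\le n^{-C-3}$. The Euler–Maclaurin formula gives

$$S_k(\pi)=\sum_{l<A}c_l(\pi)k^{-l}+O(k^{-A}),$$

uniformly near $\mathcal K$, with smooth coefficients $c_l$. Cover $\mathcal K$ by $O(g)$ cubes $Q$ that meet it and have side of order $g^{-1/D}$. By Taylor's theorem, for $\pi\in Q$ and $k\ge g$, $S_k(\pi)$ is within $O(g^{-A})$ of a polynomial. This polynomial has degree less than $AD$ in each coordinate of $\pi$ and less than $A$ in $1/k$.

We compute such a polynomial $S_Q$ by interpolating $S_k(\pi)$ on a regular grid in $Q$ and at $k=g,2g,\dots,Ag$. After rescaling $Q\times[0,1/g]$, the nodes do not depend on $n$, so interpolation increases the error by only a constant factor. All the $S_Q$ are found in time $\tilde O(g^2)$.

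Call $\alpha=(i,Q)$ a *candidate*. Let $f_\alpha(z_j)$ be $F(i)$ plus the maximum in (14), taken over $Q\cap\mathcal K$ and with $S_Q$ in place of $S_k$. Each candidate is described by $O(1)$ numbers. Apply the Tarski–Seidenberg theorem once, treating these numbers as variables. The relations $f_\alpha(z)\ge\xi$ and $f_\alpha(z)\ge f_{\alpha'}(z)$ become fixed Boolean combinations of polynomial sign conditions. In particular, $f_\alpha(z_j)$ can be evaluated by bisection in time $\tilde O(1)$.

In the unconstrained Gaussian case, $S_k(\pi)$ is already a polynomial in $(\pi,1/k)$. The same conclusions then hold for intervals of all lengths, with the single set $Q=\mathcal K=\mathbb R^D$.

*Part (i).* We use the grouping device of Yao (1982) and the following result of Chazelle *et al.* (1991). Given $s$ polynomials of bounded degree in a fixed number $l$ of variables, one can build in $s^{O(l)}$ operations a decomposition of $\mathbb R^l$ into regions on which all their signs are constant. A query point can then be located in $O(\log s)$ operations. The constant in the exponent is absolute, and each operation takes time polynomial in the bit length.

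Divide the indices $i$ into consecutive groups of $g$. Once $F$ is known on a group, the ordering of its $O(g^2)$ candidates is determined by the signs of $O(g^4)$ polynomials in $z\in\mathbb R^{D+1}$. Build the decomposition for these polynomials. The first time a region is visited, compute and store its best candidate. The total cost for one group is $\tilde O(g^{c_1D})$, with $c_1\ge4$ absolute, plus $\tilde O(1)$ for each query.

To find $F(j)$, query the groups lying entirely at or before $j-g$. The remaining intervals have length less than $2g$ and are already fitted. Taking $\delta=1/(c_1D)$, the total time is

$$\tilde O\big\{(n/g)(g^{c_1D}+n)+ng^2\big\}=\tilde O(n^{2-\delta}).$$

This proves (i) with $c=1/(2c_1)$.

*Part (ii).* We use a blocking argument of the kind found in Vassilevska Williams and Williams (2018) and Künnemann *et al.* (2017). Process the indices $j$ in consecutive blocks of $\lceil\sqrt n\rceil$. For a block beginning at $j_0$, divide the candidates with $i\le j_0-g$ into $O(g\sqrt n)$ batches of size at most $\lceil\sqrt n\rceil$. We maximize over these candidates by bisection, simultaneously for all $j$ in the block.

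In one round, each $j$ has a threshold $\xi_j$. For each batch, use Lemma 1 to find a pair with $f_\alpha(z_j)\ge\xi_j$. Record it, remove $j$ for this round, and repeat until the batch has no such pair. Every call disposes of an index or a batch, so a round uses $O(g\sqrt n)$ calls.

There are $O(\log n)$ rounds and $O(\sqrt n)$ blocks, so the total time is $\tilde O(gn^{1+(\varphi+\delta)/2})$. The indices $i>j_0-g$ are treated directly as $j$ advances, at total cost $\tilde O(gn^{3/2}+ng^2)$. Since $\varphi\ge1$ and $\delta$ is arbitrary, (ii) follows. ∎

**Proof of Corollary 1:** Values satisfying (B) exist. By Theorem 1, the exponent of $\mathrm{FP}(d,K)$ is at most $(1+\varepsilon)e(D)$ for all large $D$. Hence $\varphi\le\liminf e(D)$. The upper bound is Theorem 2(ii). ∎

**Proof of Corollary 2:** By Theorem 1, it suffices to show that OVH implies $\varphi=2$. This is essentially the theorem of Saha *et al.* (2026). They state it for growing dimension, so we derive the fixed-dimensional form, using the Chinese remainder device of Chen (2020).

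Their Lemma 3.1 gives absolute constants $K_0,L_0,w_0$ with the following property. For $s\ge1$, $L\ge L_0$ and $B=\lceil L^{K_0s\sqrt L}\rceil$, there are maps $f,f':\{0,1\}^s\to\{0,\dots,B-1\}^{w_0}$ and a set $V$ of integers. For Boolean vectors $x,x'$ consisting of $L$ blocks of length $s$, the sum $\sum_if(x_i)\cdot f'(x_i')$ is at most $B$, and it belongs to $V$ exactly when $x\cdot x'=0$.

Take a large constant $L$ and $s=\lceil\frac12\log_2\log m\rceil$. Then $B$ is polylogarithmic in $m$, and exhaustive search finds $f,f',V$ in time $m^{o(1)}$. Split vectors of length $c\log m$, padded with zeros, into $k=\lceil c\log m/(sL)\rceil$ parts, and encode each part in this way. Combine the $k$ encodings coordinatewise by the Chinese remainder theorem, using $k$ distinct primes in $(B,B^2]$.

This gives integer vectors of dimension $w_0L$. Two original vectors are orthogonal exactly when the new inner product has its residue in $V$ for each of the primes. That inner product takes at most $w_0LB^{4k}=m^{O(c\log L/\sqrt L)}$ values, which is at most $m^\delta$ for large $L$. Test each value with the required residues by Lemma 1. This detects an orthogonal pair in time $O(m^{\varphi+2\delta})$, for every $c$ and every $\delta>0$. So OVH forces $\varphi=2$. ∎
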